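# Every Unbiased Learning Rule is a Time Reversal Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods fit an unnormalized model by evaluating it at a few points per data sample. Yair and Michaeli showed that one of them, contrastive divergence (CD), trains a discriminator to tell a Markov chain from its time reversal. We prove a converse. Every learning rule whose update has mean zero on every model, and which satisfies a moment bound, is the gradient of a time reversal game. The chain in this game is exactly reversible and needs only black-box evaluations of the model. It follows that ordinary CD with this chain comes arbitrarily close to the statistical efficiency of the rule, or exceeds it, with no mixing assumption. If the rule evaluates the model at $m$ non-adaptively chosen points, then $O(\kappa m\log m)$ Metropolis steps suffice, where $\kappa$ is a moment ratio of the rule. The dependence on $m$ is optimal up to the logarithm. For adaptive rules our bound is exponential in $m$, but remains independent of the sample space. Finally, we show that unbiasedness cannot be dropped.

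## 1 Introduction

Unnormalized models cannot generally be fitted by exact maximum likelihood, and many substitutes have been proposed. They include pseudolikelihood (Besag, 1975), ratio matching (Hyvärinen, 2007a), minimum probability flow (Sohl-Dickstein et al., 2011), ranking noise contrastive estimation (Ma & Collins, 2018), conditional noise contrastive estimation, or CNCE (Ceylan & Gutmann, 2018), and contrastive divergence (Hinton, 2002). Each looks at a sample, evaluates the model at a few more points, and returns an update that vanishes on average when the model is correct.

These methods keep turning out to be related. Hyvärinen (2007b) connected CD to pseudolikelihood and score matching. Yair & Michaeli (2021) derived CD from CNCE as a game in which a discriminator guesses the direction of time in a Markov chain. Olmin et al. (2024) showed that CNCE and ranking NCE are instances of CD. More generally, any Markov process that preserves the model yields estimating equations (Baddeley, 2000), and so does any Stein operator (Barp et al., 2019; Nagai & Yano, 2026).

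These constructions do not say whether something better lies outside them. The closest converse we know is that of Dawid et al. (2012), who characterize the smooth proper scoring rules that are local to a fixed graph on a finite set. It does not cover updates that have no objective, such as CD itself, and it makes no comparison of efficiency. Existing efficiency results compare particular methods (Marlin & de Freitas, 2011), or compare one method with maximum likelihood through mixing or isoperimetry (Koehler et al., 2023; Qin & Risteski, 2024; Glaser et al., 2024).

We show that the time reversal game accounts for all unbiased rules.

- From the way a rule chooses its evaluation points, we build an exactly reversible chain. The rule's mean update is then the gradient of a time reversal loss for that chain (Theorem 1).
- The rule's update can then be discarded. Hinton's update, run with the same chain, retains any desired fraction of the rule's information (Theorem 2).

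The results hold on discrete and continuous spaces, for arbitrary parametrizations, and even when the chain is not ergodic. They concern statistical efficiency and the number of model evaluations. We do not study the convergence of the parameter iterates.

## 2 Background

### 2.1 CD as a Time Reversal Game

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\lambda$, and let $f_\theta$ be an unnormalized density. We fix $\theta$ and write
$$f=f_\theta,\qquad p=\frac{f\lambda}{\int f\,d\lambda},\qquad s=\nabla_\theta\log f_\theta .$$
We assume $s\in L^2(p)$. Inner products and norms of functions are those of $L^2(p)$.

A *generator* takes a point $X$ and produces a point $X'$, together with a record $H$ of how it moved. It is *reversible* if, for $X\sim p$, the triples $(X,H,X')$ and $(X',H,X)$ have the same law. Its transition operator $Kg(x)=\mathbb E[g(X')\mid X=x]$ is then self-adjoint.

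A discriminator sees the triple in a random order and guesses the order. Given a statistic with $A(x,h,x')=-A(x',h,x)$, consider the discriminators $(1+e^{-\eta A})^{-1}$. When $X$ is drawn from the data, their cross-entropy loss $\ell(\eta)=\mathbb E\log(1+e^{-\eta A})$ satisfies
$$\ell'(0)=-\tfrac12\,\mathbb E[A(X,H,X')].\tag{1}$$
Taking the coordinates of $A=s(X)-s(X')$ gives the CD update. This is the observation of Yair & Michaeli (2021).

With $L$ conditionally independent chains of length $k$ per sample, the CD-$k$ update is
$$G=s(X)-\frac1L\sum_{l=1}^L s\big(X_l^{(k)}\big).\tag{2}$$

### 2.2 Learning Rules and Their Information

We access the model through a measurable black box $u$. If $f(x)=0$, it returns $u(x)=\bot$. Otherwise it returns $f(x)$, $s(x)$, and possibly more, such as $\nabla_x\log f(x)$. For measurable $U\subseteq\mathcal X$, the *truncation* $u^U$ agrees with $u$ on $U$ and returns $\bot$ elsewhere. It is the black box of the model $f1_U$.

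A *rule with $m$ queries* receives a sample $X$ and reads $u(X)$. It then queries random points $Z_1,\dots,Z_m$ in sequence, and outputs a measurable function $\Psi$ of the points and answers. By skipping repetitions and adding dummy queries, we take $X,Z_1,\dots,Z_m$ to be distinct. Any further randomness in the output can be averaged out. The mean update is
$$\psi(x;u)=\mathbb E[\Psi\mid X=x],\qquad \psi=\psi(\cdot\,;u).$$

The rule is *non-adaptive* if the law $\pi(\cdot\mid x)$ of $(Z_1,\dots,Z_m)$ does not depend on any answer. For adaptive rules, we assume that each query has a conditional density with respect to $\lambda$. This is automatic for counting measure, and it holds for Langevin proposals.

The rule is *unbiased* if
$$\mathbb E_{X\sim p}\big[1_U(X)\,\psi(X;u^U)\big]=0\quad\text{for all measurable }U.\tag{3}$$
Since truncations are themselves models, (3) holds for any rule whose update has mean zero on every model.

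The non-adaptive examples include pseudolikelihood, ratio matching, minimum probability flow, ranking NCE and CNCE. The adaptive examples include Metropolis-adjusted CD, and the adjusted CD of Yair & Michaeli (2021) with weight zero for paths that meet $\bot$. Two familiar methods are not of this form. Continuous score matching fails on truncated densities, although it is a limit of CNCE. The original NCE estimates the normalizing constant as an extra parameter.

For a vector-valued rule, put $J=\mathbb E[\Psi s(X)^\top]$ and $\Sigma=\mathbb E[\Psi\Psi^\top]$, with $X\sim p$. Its *information* is the matrix defined by
$$c^\top\mathcal I\,c=\sup_v\frac{(v^\top Jc)^2}{v^\top\Sigma v},\qquad 0/0=0.\tag{4}$$
When $\Sigma$ is invertible, $\mathcal I=J^\top\Sigma^{-1}J$. This is the standard measure of efficiency: under the usual regularity conditions, $\mathcal I^{-1}$ is the asymptotic covariance of the optimally weighted estimator based on the rule (Godambe, 1960; Hansen, 1982).

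## 3 Deriving All Unbiased Rules from Time Reversal

Section 3.1 turns (3) into an identity that can be differentiated, and states the representation theorem. Sections 3.2 and 3.3 prove its two parts. Section 3.4 deduces the comparison with CD. Until then, the output $\Psi$ is scalar.

### 3.1 Reinterpreting Unbiasedness

For a mask $\sigma\in\{0,1\}^m$, the *$\sigma$-run* starts from $X\sim p$. It answers query $i$ truthfully if $\sigma_i=1$, and with $\bot$ otherwise. Write $\mathbb E_\sigma$ for its expectation and $\Psi_\sigma$ for its output.

For a non-adaptive rule, all masks can share the same points, and we put $\Psi_*=\max_\sigma|\Psi_\sigma|$. We measure the size of a rule by
$$B=(\mathbb E\Psi_*^4)^{1/4}\quad\text{(non-adaptive)},\qquad B=\max_\sigma(\mathbb E_\sigma\Psi_\sigma^2)^{1/2}\quad\text{(adaptive)},$$
and assume $B<\infty$. In both cases $B\le\sup|\Psi|$.

Unbiasedness survives when each point $x$ is kept independently with probability $t(x)$. The proof is in App. B.

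**Observation 1.** *For an unbiased rule and every measurable $t:\mathcal X\to[0,1]$,*
$$\mathcal G(t):=\sum_\sigma\mathbb E_\sigma\Big[\Psi_\sigma\,t(X)\prod_{i=1}^m t(Z_i)^{\sigma_i}\big(1-t(Z_i)\big)^{1-\sigma_i}\Big]=0.\tag{5}$$

This identity is enough to produce a game.

**Theorem 1.** *For every way of choosing $m$ queries there is a generator that is reversible on every model and has $K\succeq0$. For every unbiased rule that chooses its queries in this way, there is an antisymmetric statistic $A$, computable with $m+1$ queries, such that*
$$\mathbb E[A(X,H,X')\mid X]=\psi(X),\qquad \tfrac12\,\mathbb EA^2\le C_mB^2\qquad(X\sim p).\tag{6}$$

*(a) For non-adaptive queries, the generator is a Metropolis–Hastings step with a model-independent proposal. It makes at most one new query, and $C_m=300\,m\ln(2m+1)$.*

*(b) For adaptive queries, the generator makes at most $m$ new queries, and $C_m=9^m$.*

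Combining (1) and (6) gives $\ell'(0)=-\frac12\mathbb E_{\rm data}\psi$ for every data distribution with a density in $L^2(p)$. The rule is therefore the exact gradient of a time reversal loss, whether or not the model fits the data. The generator does not depend on the rule's output, so one chain serves all rules that query in the same way.

### 3.2 From a Non-Adaptive Rule to a Metropolis Chain

A direct attempt to move from a sample to one of its queries meets two obstacles. The query may have much lower probability than the sample, and one point may be queried by a great many samples. We handle both by revealing the points in a random order that tends to increase with probability divided by popularity. Each query is credited with the change it causes in the output. These credits are weighted Shapley values (Kalai & Samet, 1987), which we write using Owen's (1972) multilinear extension.

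*Proof of Theorem 1(a).*

**The generator.** Let $P(x,\cdot)$ be the law of a uniformly chosen one of the $m$ queries. Choose a $\sigma$-finite measure $\mu$ with
$$\lambda\ll\mu,\qquad \mu P\le2\mu.$$
If $P$ preserves $\lambda$, take $\mu=\lambda$. In general, $\mu=\sum_{j\ge0}2^{-j}\lambda_0P^j$ works for any probability measure $\lambda_0$ equivalent to $\lambda$. Put
$$\beta=\frac{d(\mu P)}{d(2\mu)}\in[0,1],\qquad \rho=\frac{dp}{d\mu}\propto f\,\frac{d\lambda}{d\mu}.$$
Ratios of $\rho$ do not involve the normalizing constant.

A record is a triple $(y,z,i)$, with $z=(z_1,\dots,z_m)$ and $i\in\{1,\dots,m\}$. Its *tail* is $y$ and its *head* is $z_i$. Let $M$ be the measure $\mu(dy)\pi(dz\mid y)$ with $i$ uniform. Under $M$, the tail has marginal $\mu$ and the head has marginal $\mu P$.

From $x$, with probability $1/6$, draw a record from $M$ given that its tail is $x$, and propose its head. With probability $\beta(x)/3$, draw a record given that its head is $x$, and propose its tail. Accept a proposal $x'$ with probability $\min\{1,\rho(x')/\rho(x)\}$, and let $H$ be the record. In all other cases, stay at $x$ with $H=\emptyset$.

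For $X\sim p$, accepted forward moves and accepted backward moves induce the same measure on records, namely
$$\tfrac16\min\{\rho(y),\rho(z_i)\}\,dM.\tag{7}$$
Thus the generator is reversible. It stays put with probability at least $1/2$, so $K\succeq0$.

**The discriminator.** Fix $(y,z)$ with $\rho(y)>0$, and define
$$F(t_1,\dots,t_m)=\sum_\sigma\Psi_\sigma\prod_it_i^{\sigma_i}(1-t_i)^{1-\sigma_i}.$$
On $[0,1]^m$ we have $|F|\le\Psi_*$ and $|\partial_iF|\le2\Psi_*$.

For $\tau>0$, let $t_\tau(x)=1-e^{-\tau/\rho(x)}$, with $t_\tau(x)=1$ if $\rho(x)=0$. Evaluate $F$ and its derivatives at $(t_\tau(z_1),\dots,t_\tau(z_m))$, and set
$$\phi_0=\int_0^\infty\dot t_\tau(y)F\,d\tau,\qquad \phi_i=\int_0^\infty t_\tau(y)\,\dot t_\tau(z_i)\,\partial_iF\,d\tau.$$
Integrating the derivative of $t_\tau(y)F$ gives
$$\phi_0+\sum_{i=1}^m\phi_i=\Psi.\tag{8}$$

Let $g$ be bounded and measurable. Apply (5) to the function $x\mapsto t_{\tau\exp(\varepsilon g(x))}(x)$, and differentiate at $\varepsilon=0$. We may differentiate under the expectation because $0\le\tau\dot t_\tau\le1$. Now divide by $\tau$ and integrate over $\tau$. Fubini's theorem applies because $\int\dot t_\tau\,d\tau\le1$. The result is
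$$\mathbb E\Big[\phi_0\,g(X)+\sum_{i=1}^m\phi_i\,g(Z_i)\Big]=0.$$
Together with (8), this yields
$$\langle\psi,g\rangle=\mathbb E\sum_{i=1}^m\phi_i\,\big(g(X)-g(Z_i)\big).\tag{9}$$

Write $r_i=\rho(z_i)/\rho(y)$, and note that $\phi_i=0$ when $r_i=0$. Define
$$A=\pm\frac{6m\,\phi_i}{\min\{1,r_i\}},$$
with a plus sign on forward moves and a minus sign on backward moves. Put $A=0$ when $H=\emptyset$.

This statistic is antisymmetric. It depends only on the answers at $y,z_1,\dots,z_m$, since rescaling $\rho$ leaves $\phi_i$ unchanged. By (7),
$$\tfrac12\,\mathbb EA^2=6m\,\mathbb E\sum_{i:\,r_i>0}\frac{\phi_i^2}{\min\{1,r_i\}}.\tag{10}$$
Appendix C bounds (10) by $300\,m\ln(2m+1)B^2$. Again by (7), $\mathbb E[A\,g(X)]$ equals the right side of (9). Since $g$ is arbitrary, (6) follows. ∎

### 3.3 Rules That Choose Their Queries Adaptively

For an adaptive rule, finding the samples that would have queried a given point may require unseen parts of the model. We avoid this by keeping a record whose likelihood can be computed from the points it contains. The construction is a randomized Möbius expansion. Dawid et al. (2012) use the deterministic expansion for scoring rules.

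*Proof of Theorem 1(b).* Label each of the $m$ queries *shown*, *hidden* or *dropped*, independently and uniformly. Perform the $\sigma$-run from $X$, where $\sigma_i=1$ exactly for the shown queries. Define the unordered set $H$ and the variable $\chi$ by
$$H=\{X\}\cup\{Z_i:i\text{ is not dropped}\},\qquad \chi=3^m(-1)^{\#\text{hidden}}\,\Psi_\sigma.$$
Draw $X'$ from the conditional law of $X$ given $H$, computed under $X\sim p$. Given $H$, the points $X$ and $X'$ are independent and identically distributed. Hence the generator is reversible, and
$$\langle g,Kg\rangle=\mathbb E\big(\mathbb E[g(X)\mid H]\big)^2\ge0.$$

Exchanging the labels *hidden* and *dropped* at one query changes the sign of $\chi$ and leaves the run unchanged. Only the all-shown labeling survives averaging, so
$$\mathbb E[\chi\mid X]=\psi(X).$$

Next, expand every factor $1-t(Z_i)$ in (5). Assign the term $1$ to *dropped* and the term $-t(Z_i)$ to *hidden*. This gives
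$$\mathbb E\Big[\chi\prod_{z\in H}t(z)\Big]=\mathcal G(t)=0.$$
The functions $H\mapsto\prod_{z\in H}t(z)$ are bounded, are closed under multiplication, and include the constant $1$. They generate the $\sigma$-field of $H$, because $t=e^{-1_U}$ recovers $|H\cap U|$. The functional monotone class theorem therefore gives $\mathbb E[\chi\mid H]=0$.

Set $a(X,H)=\mathbb E[\chi\mid X,H]$ and
$$A=a(X,H)-a(X',H).$$
Since $\mathbb E[a(X',H)\mid X,H]=\mathbb E[\chi\mid H]=0$, we obtain $\mathbb E[A\mid X]=\psi(X)$ and
$$\tfrac12\,\mathbb EA^2=\mathbb E\,a(X,H)^2\le\mathbb E\chi^2\le9^mB^2.$$

It remains to count queries. For $x\in H$, let $q(H\mid x)$ be the density of producing $H\setminus\{x\}$ when starting at $x$. It is a finite sum, over labelings and orderings, of products of query densities integrated over the dropped points. The only true answers entering this expression are at points of $H$. Thus the restriction of $u$ to $H$ determines
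$$\mathbb P(X'=x\mid H)\propto f(x)\,q(H\mid x),\qquad x\in H.$$
Inserting the factor $\chi$ in the same sum shows that it also determines $a(x,H)$. Finally, $|H|\le m+1$. ∎

The integrals in this construction need no model evaluations, but they may be expensive to compute.

### 3.4 From the Game to CD-$k$

The statistic $A$ may be complicated. We now show that a longer chain lets us replace it by the ordinary CD statistic.

Consider a vector-valued rule with invertible $\Sigma$. Let $B_v$ be the size of the scalar rule $v^\top\Psi$, and define
$$\kappa=\sup_{v\ne0}\frac{B_v^2}{v^\top\Sigma v}.$$
For a bounded scalar rule, $\kappa\le\sup\Psi^2/\mathbb E\Psi^2$. This ratio can depend on the model and can grow with $m$. It affects only the required chain length.

**Theorem 2.** *Let an unbiased rule have information $\mathcal I$. Run CD-$k$ with $L$ chains per sample, using the generator of Theorem 1. For all $k,L\ge1$, its information satisfies*
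$$\mathcal I_{\rm CD}\ \succeq\ \frac{\mathcal I}{(1+1/L)\,(1+C_m\kappa/k)}.\tag{11}$$

In particular, $k\ge C_m\kappa/\delta$ and $L\ge1/\delta$ give $\mathcal I_{\rm CD}\succeq(1+\delta)^{-2}\mathcal I$, in all parameter directions at once.

*Proof.* First take a scalar rule, and put $\Delta=I-K$. Reversibility and (6) give, for every $g\in L^2(p)$,
$$\langle\psi,g\rangle=\tfrac12\,\mathbb E\big[A\,(g(X)-g(X'))\big].$$
Since $\langle g,\Delta g\rangle=\frac12\mathbb E(g(X)-g(X'))^2$, Cauchy–Schwarz implies
$$\langle\psi,g\rangle^2\le C_mB^2\,\langle g,\Delta g\rangle.\tag{12}$$

We use a resolvent decomposition, as in Kipnis & Varadhan (1986). Write $g=g_1+g_2$, with $g_1=(I+k\Delta)^{-1}g$ and $g_2=k\Delta g_1$. Apply (12) to $g_1$, and use $|\langle\psi,g_2\rangle|\le\|\psi\|\,\|g_2\|$. Another application of Cauchy–Schwarz gives
$$\langle\psi,g\rangle^2\le\Big(\|\psi\|^2+\frac{C_mB^2}{k}\Big)\Big(\|g_2\|^2+k\langle g_1,\Delta g_1\rangle\Big).$$
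The last factor equals $\langle g,k\Delta(I+k\Delta)^{-1}g\rangle$. The spectrum of $\Delta$ lies in $[0,1]$, where $(1-x)^k\le(1+kx)^{-1}$. Therefore
$$\langle\psi,g\rangle^2\le\Big(\|\psi\|^2+\frac{C_mB^2}{k}\Big)\,\langle g,(I-K^k)g\rangle.\tag{13}$$

Apply (13) to the rule $v^\top\Psi$ with $g=c^\top s$, and let $E=\langle g,(I-K^k)g\rangle$. The kernel is the same for every $v$, and $\|v^\top\psi\|^2\le v^\top\Sigma v$. Hence
$$c^\top\mathcal Ic\le(1+C_m\kappa/k)\,E.$$

For the CD update (2), we have $\mathbb E[(c^\top G)\,g(X)]=E$. Since $0\preceq K^k\preceq I$,
$$\mathbb E(c^\top G)^2=\big\langle g,\big[(I-K^k)^2+\tfrac1L(I-K^{2k})\big]g\big\rangle\le(1+1/L)\,E.$$
Taking $v=c$ in (4) gives $c^\top\mathcal I_{\rm CD}c\ge E/(1+1/L)$, which proves (11). ∎

The theorem and its proof have three further consequences.

First, the chain is often a familiar one. For a rule on $\{0,1\}^D$ that queries the $D$ neighbors of the sample, it is lazy single-site Metropolis. Thus CD with $O(\kappa\delta^{-1}\log(2D))$ sweeps and $\lceil1/\delta\rceil$ chains comes within a factor $(1+\delta)^2$ of every such unbiased rule, however slowly the chain mixes. For queries $x+\xi_i$ in $\mathbb R^D$, with a common symmetric law and arbitrary dependence among the $\xi_i$, the chain is lazy random walk Metropolis.

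Second, (12) gives the upper bound
$$c^\top\mathcal Ic\le C_m\kappa\,\langle c^\top s,\Delta\,c^\top s\rangle.$$
A bottleneck of this one chain therefore limits every rule with the same queries. Koehler et al. (2023) established an obstruction of this kind for score matching.

Third, the comparison extends beyond small changes of parameter. Let $g\in L^2(p)$ be the density of the data. The law of the chain started at the data, and the law of its reversal, have densities $g(X^{(0)})$ and $g(X^{(k)})$ relative to the stationary chain. The last factor of (13) is half their squared $L^2$ distance. Any misfit that the rule detects is therefore visible as an arrow of time.

## 4 Illustration Through Two Toy Examples

Our first example shows that the linear dependence on $m$ is necessary, whichever black-box chain CD uses. Let $\mathcal X=\{0,1\}\times\{1,\dots,m\}$ and $f_\theta(x)=h(x)e^{\theta x_1}$, where $h$ is the indicator of two points $(0,i)$ and $(1,j)$. Take $\theta=0$.

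**Observation 2.** *A non-adaptive unbiased rule with $m$ queries and $\kappa=1$ attains the Fisher information $1/4$ for every $(i,j)$. Any CD scheme with $L$ exact black-box chains, making $q$ queries in total, has information at most $(q+L)/(4m)$ for some $(i,j)$.*

*Proof.* Query all points $z$ with $z_1\ne x_1$, and output
$$(2x_1-1)\sum_z\min\{1,f(z)/f(x)\}.$$
This is unbiased because $\min\{f(x),f(z)\}$ is symmetric. On our models it equals $2x_1-1$ and $B=1$, which gives the first claim.

Now draw $(i,j)$ uniformly. The CD update is nonzero only if an endpoint is the other support point. The probability that any query or endpoint hits this point is at most $(q+L)/m$. Since $\mathbb EG=0$,
$$\big(\mathbb E[Gs]\big)^2=\big(\mathbb E[G(s-\tfrac12)]\big)^2\le\tfrac14\,\mathbb EG^2\;\mathbb P(G\ne0).$$
Dividing by $\mathbb EG^2$ and averaging over $(i,j)$ proves the second claim. ∎

Our second example shows that unbiasedness cannot be replaced by statistical validity alone. An estimator may exploit inequalities that hold for every model, and these need not come from a chain. We use the fact that a forest has no more edges than vertices. The models are artificial and their values have high precision. Details are in App. D.

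**Observation 3.** *For each integer $N\ge3$ there are a space with at most $N^8$ points, a binary statistic $T$, and a class of models $f_\theta=he^{\theta T}$ that is closed under truncation. The class contains a family of planted models with $\theta=0$ for which the following hold.*

*(i) Six non-adaptive queries per sample give a 95% confidence interval for $\theta$ that is valid on the whole class. On planted models its width from $n$ samples is $O(n^{-1/2}+N^{-1})$ with probability at least $0.95$, once $n$ exceeds an absolute constant.*

*(ii) Every scalar rule with $m$ queries and $|\Psi|\le1$ that is unbiased on the class has $|J|\le4m/N$ on some planted model. In particular, CD with one exact black-box chain making $m$ queries has information at most $2m/N$ on some planted model.*

The points need only $O(\log N)$ bits, so this gap is exponential in the dimension.

## 5 Conclusion

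The time reversal interpretation of CD extends to every unbiased black-box rule with finite moments. Each such rule is the gradient of a game against an exactly reversible chain, and ordinary CD with that chain matches its efficiency to any prescribed accuracy. For non-adaptive rules, the dependence of the cost on $m$ is optimal up to a logarithm. For adaptive rules, we have not determined whether the exponential dependence on $m$ is necessary.

## References

- A. Ambainis and A. Belovs. An exponential separation between quantum query complexity and the polynomial degree. *CCC*, 2023.
- A. Baddeley. Time-invariance estimating equations. *Bernoulli*, 2000.
- A. Barp, F.-X. Briol, A. Duncan, M. Girolami and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.
- J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
- C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
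- A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Ann. Statist.*, 2012.
- P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- V. Godambe. An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, 1960.
- L. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- A. Hyvärinen. Some extensions of score matching. *Comput. Statist. Data Anal.*, 2007a.
- A. Hyvärinen. Connections between score matching, contrastive divergence, and pseudolikelihood for continuous-valued variables. *IEEE Trans. Neural Networks*, 2007b.
- E. Kalai and D. Samet. On weighted Shapley values. *Int. J. Game Theory*, 1987.
- C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.
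- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models. *EMNLP*, 2018.
- B. Marlin and N. de Freitas. Asymptotic efficiency of deterministic estimators for discrete energy-based models. *UAI*, 2011.
- M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.
- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
- J. Sohl-Dickstein, P. Battaglino and M. DeWeese. Minimum probability flow learning. *ICML*, 2011.
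- O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.

## A Algorithms

CD-$k$ repeats one of the following steps $k$ times from the data sample and then uses (2).

**Algorithm 1: one step from $x$, for non-adaptive queries**

1. With probability $1/6$, draw $x'\sim P(x,\cdot)$.
2. With probability $\beta(x)/3$, instead draw $x'$ as the tail of an $M$-record with head $x$.
3. With the remaining probability, set $x'=x$.
4. Return $x'$ with probability $\min\{1,\rho(x')/\rho(x)\}$, and return $x$ otherwise.

**Algorithm 2: one step from $x$, for adaptive queries**

1. Run the rule's queries from $x$, labeling each as shown, hidden or dropped uniformly at random. Answer $\bot$ unless the query is shown.
2. Let $H$ consist of $x$ and the queries that were not dropped. Evaluate $u$ on $H$.
3. Return $x'\in H$ with probability proportional to $f(x')\,q(H\mid x')$.

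## B Derivation of the Random Truncation Identity

*Proof of Observation 1.* A run on $u^U$ coincides with the $\sigma$-run on the event that $1_U(Z_i)=\sigma_i$ for all $i$. Summing over $\sigma$ shows that $\mathcal G(1_U)$ is the left side of (3), which is zero.

For general $t$, take refining finite measurable partitions of $\mathcal X$ that eventually separate any two points. Give each cell $C$ of the $j$-th partition an independent uniform variable $\xi_C\in(0,1)$. Let
$$U_j=\{x:\xi_{C(x)}<t(x)\},$$
where $C(x)$ is the cell containing $x$. Then $\mathbb E_\xi\mathcal G(1_{U_j})=0$.

Fixed distinct points $x,z_1,\dots,z_m$ lie in different cells for all large $j$. They then belong to $U_j$ independently, with probabilities given by $t$. Fubini's theorem and dominated convergence, with dominating functions $|\Psi_\sigma|$, give $\mathbb E_\xi\mathcal G(1_{U_j})\to\mathcal G(t)$. ∎

## C Derivation of the Second Moment Bound

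We bound (10). Put $R=2m^2$ and split the indices according to whether $r_i\le R$.

**Indices with $0<r_i\le R$.** Fix $(y,z)$ and rescale time so that $\rho(y)=1$. Write $t_i=1-e^{-\tau/r_i}$.

If the $\sigma_i$ are independent Bernoulli$(t_i)$ variables, then the functions $(\sigma_i-t_i)/\sqrt{t_i(1-t_i)}$ are orthonormal. The corresponding coefficients of $\sigma\mapsto\Psi_\sigma$ are $\sqrt{t_i(1-t_i)}\,\partial_iF$. By Bessel's inequality,
$$\sum_it_i(1-t_i)(\partial_iF)^2\le\Psi_*^2.\tag{14}$$

Introduce the weight
$$w(\tau)=\frac{(1-e^{-\tau})\,e^{-\tau/(2R)}}{\tau},\qquad \int_0^\infty w\,d\tau=\ln(2R+1),$$
where the integral is Frullani's. Cauchy–Schwarz gives
$$\phi_i^2\le Q_i\int_0^\infty w\,t_i(1-t_i)(\partial_iF)^2\,d\tau,\qquad Q_i=\int_0^\infty\frac{(1-e^{-\tau})^2\,\dot t_i^{\,2}}{w\,t_i(1-t_i)}\,d\tau.$$
Substitute $\tau=r_iv$, and use $1-e^{-r_iv}\le\min\{1,r_i\}(1+v)$ and $r_i\le R$. This yields
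$$Q_i=\int_0^\infty\frac{(1-e^{-r_iv})\,v\,e^{r_iv/(2R)}}{e^v-1}\,dv\le\min\{1,r_i\}\int_0^\infty\frac{(v+v^2)\,e^{v/2}}{e^v-1}\,dv.$$
The last integral is $\pi^2/2+14\zeta(3)<22$. Summing over $i$ and using (14),
$$\sum_{i:\,0<r_i\le R}\frac{\phi_i^2}{\min\{1,r_i\}}\le22\ln(2R+1)\,\Psi_*^2.$$

**Indices with $r_i>R$.** Let $W$ be their number. Since $\mu P\le2\mu$ and $\int\rho\,d\mu=1$,
$$\mathbb EW=m\iint\rho(y)\,1\{\rho(z)>R\rho(y)\}\,P(y,dz)\,\mu(dy)\le\frac mR\int\rho\,d(\mu P)\le\frac1m.$$
As $W\le m$, we have $\mathbb EW^2\le1$. Each $|\phi_i|$ is at most $2\Psi_*$. These indices therefore contribute at most $4\,\mathbb E[\Psi_*^2W]\le4B^2$ to the expectation in (10).

Combining the two bounds,
$$\tfrac12\,\mathbb EA^2\le6m\big(22\ln(4m^2+1)+4\big)B^2\le300\,m\ln(2m+1)\,B^2.\qquad∎$$

## D Details of the Second Toy Example

The use of a counting bound that holds on all inputs, but whose witnesses are hard to find, is in the spirit of Ambainis & Belovs (2023).

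**The class.** Let $\mathcal X_0=\{1,\dots,N^2\}$. Let $\mathcal X_1$ consist of the two-element subsets of $\mathcal X_0$, and $\mathcal X_2$ of the two-element subsets of $\mathcal X_1$. The space $\mathcal X$ is their disjoint union, and $T=1_{\mathcal X_1}$.

Enumerate $\mathcal X$, let $c_e=2^j$ when $e$ is the $j$-th point, and put $S=2^{|\mathcal X|+1}$. The class consists of all $h$ whose nonzero values have the form
$$h(x)=1+\frac{\gamma(x)}{SN},\qquad \gamma(x)\in\{0,\dots,S-1\}.$$
We call $\gamma(x)$ the tag of $x$.

Let $V_0$ be the support of $h$ in $\mathcal X_0$. For $j=1,2$, let $V_j$ consist of the pairs $e=\{a,b\}\in\mathcal X_j$, with $a$ preceding $b$, such that
$$h(e)>0,\qquad a,b\in V_{j-1},\qquad \gamma(b)-\gamma(a)\equiv c_e\pmod S.\tag{15}$$
A nonempty signed sum of distinct $c_e$ is nonzero modulo $S$. Hence $V_j$ is a forest on $V_{j-1}$, and $|V_2|\le|V_1|\le|V_0|$ for every $h$.

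**The planted models.** Choose a uniformly random sequence of $N$ distinct points of $\mathcal X_0$. The support consists of these points, their $N-1$ consecutive pairs, and the $N-2$ consecutive pairs of those pairs. In each of the first two layers, give the first point an independent uniform tag and determine the remaining tags by (15). Use tag zero in the last layer.

*Proof of Observation 3(i).* Put $P_j=p_\theta(V_j)$. Since nonzero values of $h$ lie in $[1,1+1/N]$, the forest inequalities give
$$\ln\frac{P_1}{P_0}-\frac1N\ \le\ \theta\ \le\ \ln\frac{P_1}{P_2}+\frac1N,$$
where an undefined bound is omitted. Membership in $V_j$ is decided by at most six further non-adaptive queries. Substituting simultaneous 95% Hoeffding bounds for the $P_j$ gives a confidence interval valid for every $(h,\theta)$.

On planted models, the $P_j$ are bounded away from zero and equal $1/3+O(1/N)$. The claimed width follows. ∎

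*Proof of Observation 3(ii).* Write $\psi_0$ and $\psi_1$ for the mean updates on the truncations to $\mathcal X_0$ and to $\mathcal X_0\cup\mathcal X_1$. Applying (3) to both truncations gives
$$J\sum_xh(x)=\sum_{e\in V_1}h(e)\big(\psi(e)-\psi_1(e)\big)+\sum_{a\in V_0}h(a)\big(\psi_0(a)-\psi_1(a)\big).\tag{16}$$

Fix a position in the planted sequence. For a vertex $a$, call $\{a\}$ its local set. For an edge $e=\{a,b\}$, the local set is $\{a,b,e\}$. Condition on the local set and its tags. Because the initial tags are uniform, the other vertices of the sequence remain uniformly distributed.

Every point outside the local set involves some other vertex of $\mathcal X_0$. It therefore belongs to the support with conditional probability at most $N/N^2=1/N$. A run on the truncation to the local set thus queries another support point with probability at most $m/N$. Outside this event, it coincides with both runs compared in the corresponding term of (16).

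Each difference in (16) consequently has expected absolute value at most $2m/N$. Using $h\le2$ and $\sum_xh(x)\ge3N-3$, we get
$$\mathbb E|J|\le\frac{2N-1}{3N-3}\cdot\frac{4m}{N}\le\frac{4m}{N}.$$

For CD, the update $G=T(X)-T(X')$ is unbiased and bounded by one. Stationarity gives $\mathbb EG^2=2J$, so its information is $J/2$. ∎
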